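\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Res}{\operatorname{Res}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries The Optimal Exponent of Variable Smoothing with Predetermined Step Sizes and Smoothing Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variable smoothing alternating proximal gradient method minimizes the sum of a convex term, a smooth coupling, and a Lipschitz weakly convex function composed with a linear operator. We determine the best dimension-free complexity exponent that it can reach with deterministic, predetermined, nonnegative step sizes and arbitrary predetermined smoothing levels. For general linear operators and the criticality and feasibility test of B\"ohm and Wright, this exponent is $2+\theta$, where $\theta=\log_{1+\sqrt2}2\approx0.7864$. An explicit schedule needs $\mathcal O(\eps^{-2-\theta})$ iterations, in place of the known $\mathcal O(\eps^{-3})$. Every schedule needs $\Omega(\eps^{-2-q})$ iterations for each $q<\theta$, on high-dimensional examples whose operator is a nonsurjective isometry. The same arguments show that, at high accuracy, $\theta$ is the optimal exponent of the condition number for gradient descent with such step sizes on smooth weakly convex functions.
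\end{abstract}

\section{Introduction}

We study the coupled composite problem
\begin{equation}\label{P}
\min_{(x,y)\in\R^n\times\R^m}\ \mathcal L(x,y)=f(x)+g(Ay)+H(x,y).
\end{equation}
Here $f$ is convex, $g$ is Lipschitz continuous and $\rho$-weakly convex, $A$ is linear, and $H$ is smooth in each block. Typical choices of $g$ are the nonconvex sparsity penalties used in signal recovery and imaging.

Variable smoothing replaces $g$ by its Moreau envelope $g_\mu$ and changes $\mu$ along the iterations. B\"ohm and Wright \cite{BW} proved an $\mathcal O(\eps^{-3})$ bound for one block, and the same exponent appears in the extensions \cite{LX,LPV}. For \eqref{P}, Long, Zeng, Li, Dao and Peng \cite{LZ} introduced the variable smoothing alternating proximal gradient method (VsaPG)
\begin{equation}\label{V}
\begin{aligned}
y^{k+1}&=y^k-\tau_k\big(A^*\nabla g_{\mu_k}(Ay^k)+\nabla_yH(x^k,y^k)\big),\\
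x^{k+1}&=(1-\beta_k)x^k+\beta_k\prox_{\sigma_kf}\big(x^k-\sigma_k\nabla_xH(x^k,y^{k+1})\big).
\end{aligned}
\end{equation}
Their extrapolation step only multiplies $\tau_k$ by a number in $(0,2)$, so we have absorbed it into $\tau_k$. They allow a range of step sizes and smoothing levels, all with $\tau_k\le2\mu_k/\|A\|^2$. The best bound they obtain in this range is $\mathcal O(\eps^{-3})$, and they describe it as optimal.

For smooth \emph{convex} functions, occasional long steps are known to accelerate gradient descent. Altschuler and Parrilo \cite{AP} proved this for their silver step sizes; see also \cite{GSW,ZJ} and the survey \cite{AP2}. Lower bounds for convex functions appear in \cite{MC,JCY,YL}, and the last of these essentially matches the silver rate. For smooth weakly convex functions, the tight rates in \cite{RGP} concern short steps.

This raises the question of how fast \eqref{V} can be when its parameters are chosen freely. By a \emph{schedule} we mean a deterministic sequence with $\tau_k\ge0$, $0<\mu_k<1/\rho$, $\sigma_k>0$ and $\beta_k\in[0,1]$. It may depend on $\eps$ and on the constants of the problem, but not on the iterates. Put
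\[
s=1+\sqrt2,\qquad \gamma=1/s=\sqrt2-1,\qquad \theta=\log_s2=0.7864\ldots
\]
For the stationarity test of Definition~\ref{d:stat}, we prove the following.
\begin{enumerate}[(a)]
\item One explicit schedule, independent of $\eps$, needs $\mathcal O(\eps^{-2-\theta})$ iterations for every $A$. Under the assumptions of \cite{LZ}, which include surjectivity of $A$, the same bound holds for their stronger test (Theorem~\ref{t:upper}).
\item Every schedule needs $\Omega(\eps^{-2-q})$ iterations in the worst case, for each $q<\theta$. If $\tau_k/\mu_k$ is bounded independently of $\eps$, it needs $\Omega(\eps^{-3})$ (Theorem~\ref{t:lower}). The examples are high-dimensional and use a nonsurjective isometry $A$.
\item On $L$-smooth, $\ell$-weakly convex functions with initial gap $\Delta$, gradient descent with predetermined steps needs $\mathcal O(L^\theta\ell^{1-\theta}\Delta\eps^{-2})$ iterations for small $\eps$, in place of $\mathcal O(L\Delta\eps^{-2})$. For predetermined nonnegative steps, $\theta$ cannot be lowered (Theorem~\ref{t:gd}).
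\end{enumerate}
Thus the exponent $3$ is sharp in the parameter range of \cite{LZ}, but not for the iteration itself. These results concern the momentum-free iteration \eqref{V}. For one block, a momentum method such as \cite{CDHS}, applied with $\mu$ of order $\eps$, gives $\widetilde{\mathcal O}(\eps^{-5/2})$; compare the minimax results of \cite{PZL}. We do not improve that bound. Statement (b) shows that no schedule can reach it.

The upper bound starts from the convex gluing identity for silver steps \cite{AP,GSW,ZJ}. The new point is an induction that controls the errors caused by negative curvature, although the identity amplifies them at every level. In the lower bound, the use of selected long steps as checkpoints comes from \cite{MC,JCY}. The extremal argument in Lemma~\ref{l:cost} and the idea of turning the gradient along a circular arc in Lemma~\ref{l:plane} follow \cite{YL}.\footnote{The preprints \cite{MC,JCY,YL} are credited from memory. No result of theirs is assumed here.} Two further difficulties arise in our setting. All iterates must remain nonstationary, and large smoothing levels might erase the example. We handle the first by storing overshoots as function value on nonconvex plateaus, and the second by using two directions outside the range of $A$.

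Section~\ref{s:pre} collects basic facts, and Section~\ref{s:stat} fixes the assumptions and the stationarity test. Section~\ref{s:alg} gives the schedule and its analysis. Section~\ref{s:low} constructs the worst-case examples.

\section{Preliminaries}\label{s:pre}

All spaces are Euclidean. A function $g$ is \emph{$\rho$-weakly convex} if $g+\frac\rho2\|\cdot\|^2$ is convex, and $\partial g$ denotes its regular subdifferential. For $0<\mu<1/\rho$, the minimum value and the minimizer of $g+\frac1{2\mu}\|\cdot-w\|^2$ are denoted by $g_\mu(w)$ and $\prox_{\mu g}(w)$. This subproblem is strongly convex, so its optimality condition characterizes the minimizer. For $0<\ell\le L$, let $\mathcal F(\ell,L)$ be the class of $C^1$ functions $F$ for which $F+\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-F$ are convex.

\begin{lemma}\label{l:env}
Let $g$ be $\rho$-weakly convex and $L_g$-Lipschitz continuous, let $0<\mu<1/\rho$, and put $z=\prox_{\mu g}(w)$. Then $g_\mu$ is $C^1$, and
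\[
\nabla g_\mu(w)=\frac{w-z}\mu\in\partial g(z),\qquad \|w-z\|\le\mu L_g,\qquad g-\tfrac12\mu L_g^2\le g_\mu\le g.
\]
If $\mu\le1/(2\rho)$, then $g_\mu\in\mathcal F(2\rho,1/\mu)$.
\end{lemma}
\begin{proof}
Differentiability and the first two formulas are \cite[Lemmas 3.1--3.3]{BW}. The third follows from $g(z)\ge g(w)-L_g\|z-w\|$. The function $\frac1{2\mu}\|\cdot\|^2-g_\mu$ is a supremum of affine functions. If $\rho\mu\le1/2$, then $g(z)+\frac1{2\mu}\|z-w\|^2+\rho\|w\|^2$ is jointly convex, so its minimum over $z$ is convex in $w$.
\end{proof}

The next lemma is a form of the standard interpolation inequality; see \cite{RGP}.

\begin{lemma}\label{l:Q}
Let $F\in\mathcal F(\ell,1)$. Given points $u_i$, put $d_i=\nabla F(u_i)$, $z_i=u_i-d_i$ and $\varphi_i=F(u_i)-\frac12\|d_i\|^2$. Then $\|z_i-z_k\|\le(1+\ell)\|u_i-u_k\|$ and
\[
Q_{ik}:=\varphi_i-\varphi_k-\langle d_k,z_i-z_k\rangle\ge-\tfrac\ell2\|z_i-z_k\|^2 .
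\]
\end{lemma}
\begin{proof}
Both $\frac12\|\cdot\|^2-F$ and $F+\frac\ell2\|\cdot\|^2$ are convex with $(1+\ell)$-Lipschitz gradient. The first function gives the first claim. With $u=u_i-u_k$ and $d=d_i-d_k$, the second gives
\[
F(u_i)-F(u_k)-\langle d_k,u\rangle\ge\frac{\|d+\ell u\|^2}{2(1+\ell)}-\frac\ell2\|u\|^2=\frac12\|d\|^2-\frac{\ell\|u-d\|^2}{2(1+\ell)}.
\]
The left side equals $Q_{ik}+\frac12\|d\|^2$.
\end{proof}

We also need a scalar inequality. Its case $q=\theta$ arises in the concatenation of step size schedules \cite{GSW,ZJ}.

\begin{lemma}\label{l:scalar}
Let $0<q\le\theta$ and $a=2^{q/\theta-1}$. If $x,y>0$ and $x+y+xy/a=1$, then $x^q+y^q\ge1$.
\end{lemma}
\begin{proof}
Assume $x\le y$. First let $q=\theta$, so that $y=(1-x)/(1+x)$ and $x\le\gamma$. The function $E(x)=x^\theta+y^\theta$ satisfies $E(0)=E(\gamma)=1$. Its derivative has the sign of
\[
\psi(x)=(1-\theta)\log(y/x)+\log\big((1+x)^2/2\big).
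\]
We have $\psi(0+)=+\infty$, $\psi(\gamma)=0$ and $x(1-x^2)\psi'(x)=-(1+\theta)x^2+2\theta x-(1-\theta)$. This quadratic increases on $[0,\gamma]$, because $\theta/(1+\theta)>\gamma$. Hence $\psi$ changes sign at most once on $(0,\gamma)$, from positive to negative. It follows that $E\ge1$.

In general, put $X=x^{q/\theta}$ and $Y=y^{q/\theta}$. Since $x\le1/2$, we have $X\ge x/a$ and $Y\ge y$, so $X+Y+XY\ge1$. Decrease $Y$ until equality holds and apply the first case.
\end{proof}

\section{Approximate stationary points}\label{s:stat}

\begin{assumption}\label{a:main}
The function $f$ is finite and convex. The function $g$ is $\rho$-weakly convex and $L_g$-Lipschitz continuous. The function $H$ is $C^1$, the map $\nabla_xH(\cdot,y)$ is $L_{11}$-Lipschitz for each $y$, and $\nabla_yH(x,\cdot)$ is $L_{22}$-Lipschitz for each $x$. Moreover, $\rho,L_{11}>0$, $A\ne0$, and $\Delta:=\mathcal L(x^1,y^1)-\inf\mathcal L<\infty$.
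\end{assumption}

Write $\Phi_\mu(x,y)=g_\mu(Ay)+H(x,y)$ and $\mathcal L_\mu=f+\Phi_\mu$. With $\sigma=1/L_{11}$, let
\[
G(x,y)=\sigma^{-1}\big(x-\prox_{\sigma f}(x-\sigma\nabla_xH(x,y))\big).
\]

\begin{definition}\label{d:stat}
A pair $(x,y)$ is \emph{$\eps$-stationary} if
\[
\Res(x,y):=\|G(x,y)\|+\inf_z\Big\{\|Ay-z\|+\dist\big(-\nabla_yH(x,y),A^*\partial g(z)\big)\Big\}\le\eps .
\]
\end{definition}

The two terms in braces are the feasibility and criticality measures of \cite{BW}. The test in \cite{LZ} requires $z=Ay$. For surjective $A$, it is reached by the following correction, taken from \cite{BW} and \cite[Lemma 3.2]{LZ}.

\begin{lemma}\label{l:transfer}
Let Assumption~\ref{a:main} hold, let $0<\mu<1/\rho$, and put $r=\|G(x,y)\|+\|\nabla_y\Phi_\mu(x,y)\|$. Then $\Res(x,y)\le r+\mu L_g$. If also $A$ is surjective and $\nabla_xH(x,\cdot)$ is $L_{12}$-Lipschitz, then $\hat y=y-A^*(AA^*)^{-1}(Ay-\prox_{\mu g}(Ay))$ satisfies
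\[
\|G(x,\hat y)\|+\dist\big(-\nabla_yH(x,\hat y),A^*\partial g(A\hat y)\big)\le r+\frac{(L_{12}+L_{22})L_g}{\sigma_{\min}(A)}\,\mu .
\]
\end{lemma}
\begin{proof}
Take $z=\prox_{\mu g}(Ay)$ and use Lemma~\ref{l:env}. For the second claim, note that $A\hat y=z$, that $\|\hat y-y\|\le\mu L_g/\sigma_{\min}(A)$, and that $G(x,\cdot)$ is $L_{12}$-Lipschitz.
\end{proof}

\section{Proposed schedule and complexity analysis}\label{s:alg}

The silver step sizes \cite{AP} are $\pi_i=1+s^{o(i)-1}$ for $i\ge1$, where $2^{o(i)}$ is the largest power of $2$ dividing $i$. Algorithm~\ref{alg} specifies the parameters in \eqref{V}. The iteration itself is unchanged.

\begin{algorithm}[htb]
\caption{VsaPG with silver step sizes}\label{alg}
\textbf{Step 1.} Choose $(x^1,y^1)$. Put $\ell=L_{22}+2\rho\|A\|^2$, $\sigma_k\equiv1/L_{11}$ and $j=1$.

\textbf{Step 2 (stage $j$).} Use the smoothing level $\mu^{(j)}=s^{-j}/(2\rho)$. Run $\lceil s^{2j}\rceil$ cycles, each made of $2^j$ iterations of \eqref{V}. In the $i$th iteration of a cycle, take
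\[
(\tau,\beta)=\Big(\frac{\pi_i}{4000\,\ell s^j},\,0\Big)\ \text{ if } i<2^j,\qquad(\tau,\beta)=(0,1)\ \text{ if } i=2^j .
\]

\textbf{Step 3.} Increase $j$ by one and return to Step 2.
\end{algorithm}

The first lemma treats a long step followed by a block of silver steps. It uses the notation of Lemma~\ref{l:Q}.

\begin{lemma}\label{l:block}
Let $F\in\mathcal F(\ell,1)$, $j\ge0$, $n=2^j$ and $W=s^j$. Let $c\ge\gamma W$ and $\ell\max\{W,c\}\le1/4000$. Suppose that $u_1=u_0-(1+c)d_0$ and $u_{i+1}=u_i-\pi_id_i$ for $1\le i<n$. Then, with $D=c\|d_0\|$,
\[
T:=(W-c)(\varphi_0-\varphi_n)+D^2-W^2\|d_n\|^2\ge-D^2/10 .
\]
\end{lemma}
\begin{proof}
Put $p_i=\pi_i$ for $i<n$ and $p_n=1$. Since $2+\gamma=s$, induction gives $\sum_{i=1}^np_i=W$. Also $\sum_{i=1}^np_id_i=u_1-z_n$. Therefore
\[
S:=\sum_{i=1}^np_i\big(\varphi_i+\langle d_i,w-z_i\rangle-\varphi_n\big)+\tfrac12\|u_1-w\|^2-\tfrac12\|z_n-w\|^2-\tfrac12W^2\|d_n\|^2
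\]
does not depend on $w$. Write $\delta=\varphi_0-\varphi_n$ and $e=z_0-z_n$. Taking $w=z_0$ and $w=z_n$ gives
\begin{align*}
R_0&:=S+\textstyle\sum_ip_iQ_{0i}=W\delta+\tfrac12D^2-\tfrac12\|e\|^2-\tfrac12W^2\|d_n\|^2,\\
R_n&:=S+\textstyle\sum_ip_iQ_{ni}=\tfrac12\|e-cd_0\|^2-\tfrac12W^2\|d_n\|^2 .
\end{align*}
Since $Q_{n0}=\langle d_0,e\rangle-\delta$, we have $T=R_0+R_n+cQ_{n0}$. We prove by induction on $j$, for all permitted $c$ at once, that
\begin{equation}\label{e:ind}
\max_{1\le i\le n}\|z_i-z_0\|\le5D,\qquad S\ge-120\,\ell WD^2 .
\end{equation}

\emph{Consequences of \eqref{e:ind}.} Lemma~\ref{l:Q} gives $R_0\ge-132.5\,\ell WD^2$, $R_n\ge-170\,\ell WD^2$ and $Q_{n0}\ge-12.5\,\ell D^2$. Hence
\begin{equation}\label{e:T}
T\ge-315\,\ell\max\{W,c\}D^2\ge-D^2/10,
\end{equation}
which is the assertion of the lemma. If $c\ge W$, we also have
\begin{equation}\label{e:end}
W^2\|d_n\|^2\le1.1D^2,\qquad\|e\|\le2.5D .
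\end{equation}
Indeed, the first bound follows from \eqref{e:T} when $\delta\ge0$, and from $2R_0\ge-D^2/10$ when $\delta<0$. For the second, $2R_0+2WQ_{n0}\ge-D^2/10$ and $W\|d_0\|\le D$ give $\|e\|^2\le2D\|e\|+1.1D^2$.

\emph{Induction.} For $j=0$ we have $S=0$ and $\|z_1-z_0\|\le(1+\ell)(1+1/c)D\le5D$.

Now consider a block of $2n$ points, with total weight $sW$, so that $c\ge W$. Its first half is a block of level $j$ with the same $c$, and thus satisfies \eqref{e:end}. Its second half is a block of level $j$ preceded by the step $\pi_n=1+\gamma W$. Mark the quantities of the two halves by subscripts $1$ and $2$. Then
\[
D_2^2=\gamma^2W^2\|d_n\|^2\le1.1\gamma^2D^2 .
\]
For $i>n$, this gives $\|z_i-z_0\|\le2.5D+5D_2\le5D$.

Evaluate $S$, $S_1$ and $S_2$ at $w=z_n$. Using $1-\gamma^2=2\gamma$, $s^2-1=2s$ and $1+\gamma=s(1-\gamma)$, we find
\[
S-S_1-S_2=(1+\gamma)W(\varphi_n-\varphi_{2n})+\gamma W^2\|d_n\|^2-sW^2\|d_{2n}\|^2=sT_2 .
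\]
By \eqref{e:ind} and \eqref{e:T} at level $j$,
\[
S\ge-\big[120+1.1\gamma^2(120+315s)\big]\ell WD^2\ge-287\,\ell WD^2\ge-120\,\ell(sW)D^2 .
\]
This proves \eqref{e:ind} at level $j+1$.
\end{proof}

\begin{lemma}\label{l:descent}
Let $F\in\mathcal F(\ell,L)$, $J\ge1$ and $L\ge4000\,\ell s^J$. If $u_{i+1}=u_i-(\pi_i/L)\nabla F(u_i)$ for $1\le i<2^J$, then
\[
F(u_{2^J})\le F(u_1)-\frac{s^J}{2L}\|\nabla F(u_{2^J})\|^2 .
\]
\end{lemma}
\begin{proof}
After dividing $F$ by $L$, we may assume $L=1$. Put $E_j=\|d_{2^j}\|^2$. For $0\le j<J$, apply Lemma~\ref{l:block} to $u_{2^j},\dots,u_{2^{j+1}}$ with $c=\gamma s^j$. It gives
\[
(1-\gamma)(\varphi_{2^j}-\varphi_{2^{j+1}})\ge s^jE_{j+1}-1.1\gamma^2s^jE_j .
\]
Since $1.1\gamma<1$, summation yields $(1-\gamma)(\varphi_1-\varphi_{2^J})\ge s^{J-1}E_J-1.1\gamma^2E_0$. Now $1.1\gamma^2/(1-\gamma)<1/2$ and $\gamma/(1-\gamma)=1/\sqrt2$. Hence
\[
F(u_1)-F(u_{2^J})\ge\big(s^J/\sqrt2-\tfrac12\big)E_J\ge\tfrac12s^JE_J.\qedhere
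\]
\end{proof}

\begin{theorem}\label{t:upper}
Let Assumption~\ref{a:main} hold, and put $\Theta^2=(8000\,\ell+2L_{11})\big(\Delta+L_g^2/(4\rho)\big)$. For every $j\ge1$, stage $j$ of Algorithm~\ref{alg} contains an index $k\le2s^{(2+\theta)j}$ such that
\[
\Res(x^k,y^k)\le\Big(\Theta+\frac{L_g}{2\rho}\Big)s^{-j}.
\]
Thus an $\eps$-stationary iterate occurs within $\mathcal O(\eps^{-2-\theta})$ iterations. Under the additional assumptions of Lemma~\ref{l:transfer}, the corrected point $(x^k,\hat y^k)$ passes the test with $z=A\hat y^k$ within the same order of iterations.
\end{theorem}
\begin{proof}
Let $\mu=\mu^{(j)}$. Lemma~\ref{l:env} gives $\Phi_\mu(x,\cdot)\in\mathcal F(\ell,\ell s^j)\subseteq\mathcal F(\ell,4000\,\ell s^j)$. Let $k$ be the last iteration of a cycle. The variable $x$ is fixed during the earlier iterations of that cycle. By Lemma~\ref{l:descent}, together they decrease $\mathcal L_\mu$ by at least $\|\nabla_y\Phi_\mu(x^k,y^k)\|^2/(8000\,\ell)$. Iteration $k$ is a proximal gradient step of size $1/L_{11}$ in $x$. It decreases $\mathcal L_\mu$ by at least $\|G(x^k,y^k)\|^2/(2L_{11})$.

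We have $\mathcal L-\frac12\mu L_g^2\le\mathcal L_\mu\le\mathcal L$. Hence the decreases over all cycles of all stages sum to at most
\[
\Delta+\tfrac12L_g^2\sum_{j\ge1}\mu^{(j)}\le\Delta+L_g^2/(4\rho).
\]
Stage $j$ has at least $s^{2j}$ cycles. By the Cauchy--Schwarz inequality, one of them satisfies
\[
\|G(x^k,y^k)\|+\|\nabla_y\Phi_\mu(x^k,y^k)\|\le\Theta s^{-j}.
\]
Both stationarity claims follow from Lemma~\ref{l:transfer}. Finally, $\sum_{i\le j}2^i\lceil s^{2i}\rceil\le2(2s^2)^j=2s^{(2+\theta)j}$.
\end{proof}

\begin{remark}
Only one iteration per cycle updates $x$. The method therefore evaluates $\prox_{\sigma f}$ and $\nabla_xH$ only $\mathcal O(\eps^{-2})$ times. We have not optimized the constant $4000$.
\end{remark}

\section{Worst-case examples}\label{s:low}

Fix $q\in(0,\theta)$ and put $a=2^{q/\theta-1}<1$. Choose $b\in(0,1/100]$ with $(1-4b)/(1+b)^2\ge a$, and set
\[
\lambda_0=20/b,\qquad\lambda_1=2\lambda_0\exp\big(\pi\cot(b/2)\big),\qquad\lambda=\lambda_1/b .
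\]
The letter $C$ denotes constants that depend only on $q$. Fix also $K\ge1$ and parameters $\tau_k\ge0$, $\mu_k\in(0,1)$ for $1\le k\le N$. The \emph{effective steps} are
\[
h_k=\tau_k\min\{1/\mu_k,K\}.
\]

Our example has two parts. One coordinate descends a gentle slope, which keeps every iterate nonstationary. Its total loss of function value is controlled by $\sum_k\min\{h_k/K,1\}$. When this sum is large, the schedule overshoots repeatedly in the remaining coordinates, and each overshoot restores some function value.

\subsection{Selecting long steps}

For $0\le i<j\le N$, define
\begin{equation}\label{e:S}
w_k=3\lambda(1+\sqrt{h_k}),\qquad S(i,j)=\sum_{i<k\le j}w_k+\sum_{i<k<j}h_k .
\end{equation}
A \emph{chain from $i_0$} is a sequence $i_0<i_1<\dots<i_r$ with $r\ge1$ and $h_{i_1},\dots,h_{i_r}\ge\lambda$. Its \emph{phases} are the intervals $(i_{l-1},i_l]$. Its \emph{gain} is $\prod_{l=1}^rah_{i_l}/S(i_{l-1},i_l)$.

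\begin{lemma}\label{l:cost}
If $i<j$ and $h_j\ge\lambda$, then some chain from $i$ ending at $j$ has gain at least $ah_j\big(\sum_{i<k\le j}w_k^q\big)^{-1/q}$.
\end{lemma}
\begin{proof}
Relabel so that $(i,j)=(0,n)$. Regard $w_1,\dots,w_n$ as arbitrary fixed positive numbers and $h\in[0,\infty)^{n-1}$ as variable. Given $I=\{i_1<\dots<i_r\}\subseteq\{1,\dots,n-1\}$, put $i_0=0$ and $i_{r+1}=n$, and define
\[
\operatorname{cost}(I)=\prod_{l=0}^rS(i_l,i_{l+1})\Big/\prod_{k\in I}ah_k\in(0,\infty],\qquad V(h)=\min_I\operatorname{cost}(I).
\]
Adding an index $k$ to $I$ multiplies the cost by
\begin{equation}\label{e:marg}
\frac{SS'}{ah_k(S+h_k+S')},
\end{equation}
where $S$ and $S'$ are the weights \eqref{e:S} between $k$ and its two neighbours in $I\cup\{0,n\}$.

We show by induction on $n$ that $V(h)^q\le\sum_kw_k^q$. This is clear for $n=1$, so let $n\ge2$. The function $V$ is positive and continuous. It tends to $0$ as $\|h\|\to\infty$: pass to a subsequence on which each coordinate is bounded or diverges, and let $I$ consist of the divergent ones. We may therefore assume that $h$ maximizes $V$. Call $I$ \emph{optimal} if its cost is $V(h)$.

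The factor \eqref{e:marg} is strictly increasing in $S$ and $S'$. Hence the logarithm of the cost is submodular on subsets of $\{k:h_k>0\}$, with strict inequality for two disjoint nonempty sets. In particular, an intersection of optimal sets is optimal.

No index $k$ lies in all optimal sets, since decreasing $h_k$ would then increase $V$. So $\varnothing$ is optimal. It is not the only optimal set, since otherwise increasing $h_1$ would increase $V$. Let $I$ be a minimal nonempty optimal set. By strict submodularity, every nonempty optimal set meets $I$, and hence contains $I$.

Suppose that $I$ contains distinct indices $k,k'$, with $h_k\ge h_{k'}$. For small $t>0$, replace $h_k$ and $h_{k'}$ by $h_k+t+t^3$ and $h_{k'}-t$. Their sum increases and their product decreases. The cost of every optimal set then increases, which contradicts the maximality of $V$. Thus $I=\{k\}$.

With $S=S(0,k)$ and $S'=S(k,n)$, we now have $V=S+h_k+S'=SS'/(ah_k)$. Lemma~\ref{l:scalar}, applied to $S/V$ and $S'/V$, gives $V^q\le S^q+S'^q$. Since $\{k\}$ is optimal, $S$ and $S'$ are the minimum costs on the two sides of $k$. The induction hypothesis proves the claim.

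Return to the given $h$, for which $w_k\ge3\lambda$. If $h_k<\lambda$, then \eqref{e:marg} exceeds $1$. So a set of minimum cost contains no such index, and it defines the required chain.
\end{proof}

\begin{lemma}\label{l:mass}
If every chain from $i$ that ends in $(i,i+n]$ has gain less than $2$, then
\[
\sum_{i<k\le i+n}\min\{h_k/K,1\}\le CnK^{-q}.
\]
\end{lemma}
\begin{proof}
Order these steps as $h_{(1)}\ge\dots\ge h_{(n)}$. Let $M=\max_ll\,h_{(l)}^q$, attained at $l=m$, and put $t=h_{(m)}$. Since $h_{(l)}^{q/2}\le\sqrt{M/l}$, we have
\[
\sum_{i<k\le i+n}w_k^q\le(3\lambda)^q\big(n+2\sqrt{Mn}\big).
\]
Suppose that $M\ge\lambda^qn$, so that $t\ge\lambda$. The $m$ largest steps end $m$ consecutive intervals, the first of which starts at $i$. Apply Lemma~\ref{l:cost} to each interval and concatenate the chains. By the arithmetic--geometric mean inequality, the total gain $\Gamma$ satisfies
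\[
\Gamma^{-q/m}\le\frac{\sum_kw_k^q}{m(at)^q}\le\Big(\frac{3\lambda}a\Big)^q\,\frac{n+2\sqrt{Mn}}M .
\]
The left side exceeds $2^{-q}$. Hence $M\le Cn$ in all cases. At most $Mu^{-q}$ of the steps exceed $u$, so the sum in question is at most $\int_0^1M(Ku)^{-q}\,du\le CnK^{-q}$.
\end{proof}

\subsection{Realizing the gain}

Let $c\ge0$ be a finite convex function, and let $\Omega_c=\{(z,r):c(z)+r+1\le0\}$. The projection $(z,-\nu)$ of $(u,0)$ onto $\Omega_c$ is characterized by
\begin{equation}\label{e:proj}
u=z+\nu v,\qquad v\in\partial c(z),\qquad\nu=1+c(z).
\end{equation}
In particular, $z$, $\nu$ and $v$ depend continuously on $u$. The proximal map of $K\dist(\cdot,\Omega_c)$ with parameter $\mu$ moves a point towards its projection by the smaller of $\mu K$ and the full distance. Variable smoothing for this function, composed with $u\mapsto(u,0)$, is therefore
\begin{equation}\label{e:it}
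u_{k+1}=u_k-\tilde h_kv_k,\qquad\tilde h_k=\tau_k\min\Big\{\frac{\nu_k}{\mu_k},\frac K{\sqrt{1+\|v_k\|^2}}\Big\}.
\end{equation}
The smoothing level affects only the length of the step. Moreover,
\begin{equation}\label{e:small}
\|v_k\|\le b\ \text{ and }\ \nu_k\le1+b\quad\Longrightarrow\quad(1-b)h_k\le\tilde h_k\le(1+b)h_k .
\end{equation}
The next lemma uses one phase to transfer a displacement from one coordinate to another.

\begin{lemma}\label{l:plane}
Let $i<j$, $h_j\ge\lambda$, $0<R\le b/2$ and $\tilde R\ge R$. There are a convex function $c:\R^2\to[0,\infty)$ and a number $o\le0$ such that \eqref{e:it}, started at $u_{i+1}=(\tilde R,o)$, has the following properties.
\begin{enumerate}[(i)]
\item $c(\xi,o)=0$ for all $\xi\le0$.
\item For $i<k\le j$, the points $u_k$ and $z_k$ lie in $[0,\infty)\times(-\infty,0]$, and $\|v_k\|\le b$, $\nu_k\le1+b$.
\item The point $u_{j+1}=(\xi_*,R')$ satisfies $\xi_*\ge0$ and $R'\ge R\,ah_j/S(i,j)$. Also $c(\xi_*,\xi)=0$ for all $\xi\ge0$.
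\end{enumerate}
\end{lemma}
\begin{proof}
Relabel so that $(i,j)=(0,n)$, and write $S=S(0,n)$. We work in coordinates $u=(X,Z)$ and apply an isometry at the end. Put
\[
\omega=\frac R{(1+b)^2S},\qquad p=\frac b{\sqrt{h_n}},\qquad\phi_0=\arcsin b,\qquad\phi_1=\arccos(p-b).
\]
For $\phi\in[\phi_0,\phi_1]$, the vector $e(\phi)=(\cos\phi+b,\ \sin\phi-b)$ lies in $[p,1+b]\times[0,1]$. Define
\[
c(z)=\omega\max\Big\{0,\ \max_{\phi_0\le\phi\le\phi_1}\langle e(\phi),z\rangle\Big\}.
\]
All subgradients of $c$ lie in $[0,(1+b)\omega]\times[0,\omega]$. If $z\ne0$ and $\arg z\in[-b,\pi/2+3b]$, then $\partial c(z)=\{\omega e(\phi)\}$, where $\phi$ is the point of $[\phi_0,\phi_1]$ nearest to $\arg z$.

\emph{The trajectory.} Set $u_n=\lambda_0\omega(-2b,1)$. For $k=n-1,\dots,1$, choose $u_k$ to solve $u_k=u_{k+1}+\tilde h_kv_k$, where for the moment $\tilde h_k$ is clipped to $[(1-b)h_k,(1+b)h_k]$. The right side is a bounded continuous function of $u_k$, so Brouwer's theorem gives a solution.

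For $k\le n$ we have $u_k\in u_n+\R^2_+$ and $\|u_k\|\le3\omega S\le3R$. Hence $\|v_k\|\le2\omega\le b$ and $c(z_k)\le c(u_k)\le6R^2\le b$. By \eqref{e:small}, the clipping is inactive. The points therefore follow \eqref{e:it}.

We have $\arg u_k\in(0,\pi/2+2b]$, $\|u_k\|\ge\lambda_0\omega$ and $\|u_k-z_k\|\le3\omega$. Thus $|\arg u_k-\arg z_k|\le b/4$, and the formula for $\partial c$ applies at every $z_k$. In particular, $\arg z_n>\phi_1$, so $v_n=\omega(p,\sin\phi_1-b)$, with $\sin\phi_1-b\ge1-2b$.

\emph{A bound on $Z_1$.} For $\phi\in[\phi_0,\phi_1]$,
\[
\sin\big(\phi-\arg e(\phi)\big)=\frac{b(\sin\phi+\cos\phi)}{\|e(\phi)\|}\ge\frac{b(1-2b)}{1+2b}\ge\frac{3b}4 .
\]
If $v_k=\omega e(\phi)$ is not horizontal, then $\phi>\phi_0$, and so $\phi\le\arg z_k$. It follows that
\begin{equation}\label{e:lag}
\arg u_k-\arg v_k\ge b/2 .
\end{equation}
Suppose that \eqref{e:lag} holds and $k<n$. Along the segment from $u_k$ to $u_{k+1}$, the angle $\arg u$ increases, and
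\[
\frac{d\log\|u\|}{d\arg u}=-\cot(\arg u-\arg v_k)\ge-\cot(b/2).
\]
In particular, $\arg u_{k+1}\ge b/2$. So \eqref{e:lag} holds at $k+1$ even if $v_{k+1}$ is horizontal.

Let $k_*\le n$ be the first index for which $v_k$ is not horizontal. Integrating from $k_*$ to $n$ gives
\[
0<Z_1=Z_{k_*}\le\|u_n\|\exp\big(\pi\cot(b/2)\big)\le\lambda_1\omega .
\]

\emph{The required properties.} Put $X_0=\lambda\omega\sqrt{h_n}$. Since $pX_0=\lambda_1\omega\ge Z_1$, we have $c(X,Z_1)=0$ for $X\le-X_0$. Also
\[
X_1+X_0\le(1+b)^2\omega\sum_{k<n}h_k+X_0\le R .
\]
The points $u_1,\dots,u_{n+1},z_1,\dots,z_n$ have first coordinate at least $-43\,\omega\sqrt{h_n}\ge-X_0$. All of them except $u_{n+1}$ have positive second coordinate. Since $X_{n+1}<0$, we have $c(X_{n+1},Z)=0$ for $Z\le0$. Finally, $bh_n\ge\lambda_0$ gives
\[
-Z_{n+1}\ge\omega\big((1-b)(1-2b)h_n-\lambda_0\big)\ge(1-4b)\omega h_n\ge R\,ah_n/S .
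\]
The isometry $(X,Z)\mapsto(X+\tilde R-X_1,-Z)$ turns these facts into (i)--(iii), with $o=-Z_1$.
\end{proof}

\subsection{The lower bounds}

\begin{lemma}\label{l:example}
There is $\eta>0$, depending only on $q$, with the following property. For all $K$, $N$ and $(\tau_k,\mu_k)$ as above, there are an isometry $A:\R^m\to\R^{m+2}$ and a $\frac12$-weakly convex, $L_g$-Lipschitz function $g$ with
\[
\max\{L_g^2,\ \sup g-\inf g\}\le C(K^2+B),\qquad B:=\min\Big\{NK^{-q},\ \frac1K\sum_{k\le N}\frac{\tau_k}{\mu_k}\Big\},
\]
such that the iterates \eqref{V} for $f=H=0$ and $y^1=0$ satisfy
\[
\Res(x^k,y^k)\ge\eta,\qquad\|\nabla g_{\mu_k}(Ay^k)\|\le3K\qquad(1\le k\le N).
\]
\end{lemma}
\begin{proof}
The starting point can be moved to $0$ by a translation at the end.

\emph{Step 1: storage times.} Put $k_0=0$. Given $k_l$, let $k_{l+1}\le N$ be the earliest end of a chain from $k_l$ with gain at least $2$, and fix such a chain. Stop when there is none. Call $k_1,k_2,\dots$ the \emph{storage times}. Every proper initial part of a chosen chain has gain less than $2$. Lemma~\ref{l:mass} applies between consecutive $k_l$ and after the last one. Together with $h_k\le\tau_k/\mu_k$, it gives
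\begin{equation}\label{e:B}
\sum_{k\text{ not a storage time}}\min\{h_k/K,1\}\le CB .
\end{equation}

\emph{Step 2: the convex part.} Number the phases of all chosen chains consecutively by $l=1,2,\dots$, and put $P=b/4$. Take orthonormal vectors $e_l$, and one further orthonormal vector $e_l'$ for each phase that ends at a storage time. For such a phase put $\hat e_l=(e_{l+1}+e_l')/\sqrt2$. For the other phases put $\hat e_l=e_{l+1}$.

Apply Lemma~\ref{l:plane} to the phases in order, obtaining $c_l$, $o_l$ and $R_l'$. For $R$, use $P$ times the gain of the preceding phases of the same chain, so that $R<b/2$. For $\tilde R$, use $P$ when $l=1$ and $\langle e_l,\hat e_{l-1}\rangle R_{l-1}'$ otherwise. Property (iii) gives $\tilde R\ge R$. At the start of a new chain, this holds because $R_{l-1}'\ge2P$. Define
\[
c(u)=\sum_lc_l\big(\langle e_l,u\rangle,\langle\hat e_l,u\rangle\big),\qquad u_1=Pe_1+\sum_lo_l\hat e_l .
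\]
We claim that during phase $l$, iteration \eqref{e:it} for $c$ moves only in the directions $e_l,\hat e_l$ and follows Lemma~\ref{l:plane}. At the points $z_k$ of this proposed trajectory, each later summand has first argument at most $0$ and second argument at its initial value. It therefore vanishes by (i). Each earlier summand has first argument at its final value and second argument at least $0$. It vanishes by (iii). A nonnegative function has the subgradient $0$ wherever it vanishes. So \eqref{e:proj} holds, and the claim follows. After the last phase, $c(u_k)=0$ and $u_k$ stays fixed.

Suppose that phase $l$ ends at the storage time $j$. On the whole segment from $u_k$ to $z_k$, we then have
\begin{equation}\label{e:store}
\langle e_l',u\rangle\le0\ \text{ if }k\le j,\qquad\langle e_l',u\rangle\ge P\ \text{ if }k>j .
\end{equation}

\emph{Step 3: the descending coordinate.} Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. Fix a smooth $1$-periodic function $\zeta$ with $\zeta'=1$ on $[0,1/2]$ and $-2\le\zeta'\le1$. For a small $\eta\le1/128$, let
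\[
\Psi(t,r)=Kr+\eta\big(\chi(-r)\zeta(t)-t\big).
\]
Define $t_1=0$ and $t_{k+1}=t_k-\tau_k\partial_t\Psi_{\mu_k}(t_k,0)$. Since $-3\eta\le\partial_t\Psi\le0$, we have $0\le t_{k+1}-t_k\le\tau_k$. For the same reason, the first coordinate of the proximal point lies in $[t_k,t_k+3\eta]$.

Put $J_i=[i,i+1/2]$ for integers $i\ge0$. If $t_k\in J_i$ and $\mu_k\ge1/K$, then $\nabla\Psi(t_k,-\mu_kK)=(0,K)$. So $(t_k,-\mu_kK)$ is the proximal point, and $t_{k+1}=t_k$. If $\mu_k<1/K$, then $\tau_k=h_k/K$. Thus every step that starts and ends in $J_i$ has length at most $\min\{h_k/K,1\}$.

Call $J_i$ \emph{traversed} if it contains two of the points $t_1,\dots,t_N$ at distance at least $1/4$. Let $n_k$ count the traversed intervals $J_i$ with $i+1\le t_k$. For $k'\le k$, at most one of the intervals counted by $n_k-n_{k'}$ has $i\le t_{k'}$. Hence
\begin{equation}\label{e:n}
n_k-n_{k'}\le1+4\sum_{k'<j<k}\min\{h_j/K,1\}.
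\end{equation}

Each untraversed $J_i$ contains an open interval of length $1/8$ that is free of the points $t_k$. On the middle half of that interval, place a smooth rise of height $\eta$, always of the same shape. Let $\psi(t)$ be the sum of these rises, with $\psi(0)=0$. Then $\psi'=0$ within distance $4\eta$ of every $t_k$, and
\[
|\psi'|+|\psi''|\le C\eta,\qquad|\psi(t_k)-\eta t_k+\eta n_k|\le2\eta .
\]

\emph{Step 4: restoring function value.} We recursively declare some storage times to be \emph{used}. Put
\[
V_k=4\,\#\{\text{used storage times }j<k\}-n_k,
\]
and use the storage time $j$ exactly when $V_j<0$. Then $V_1=0$ and $V_k\le4$. Given $k$, let $k'\le k$ be the last index with $V_{k'}\ge0$. All storage times in $(k',k)$ are used. So \eqref{e:B} and \eqref{e:n} give $V_k\ge-1-CB$.

Let $y=(t,u)$ and $Ay=(t,0,u,0)$. Define
\[
\tilde g(t,r,u,r')=\Psi(t,r)+\psi(t)+K\dist\big((u,r'),\Omega_c\big)+4\eta\sum_l\chi\big(\langle e_l',u\rangle/P\big),
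\]
where the sum runs over the phases that end at used storage times. Its terms act on orthogonal coordinates. Hence the smooth part of $\tilde g$ has Hessian of norm at most $C\eta$. Fix $\eta$ so small that this is at most $1/2$ and $\|\nabla\Psi\|\le2K$. Then $\tilde g$ is $\frac12$-weakly convex.

Let $y^k=(t_k,u_k)$, and let $p^k$ be the pair of proximal points from Steps 2 and 3. By Step 3 and \eqref{e:store}, both $\psi$ and the last sum have zero gradient at $Ay^k$ and at $p^k$. So $p^k=\prox_{\mu_k\tilde g}(Ay^k)$. Consequently, $y^k$ is the trajectory of \eqref{V} for $\tilde g$, and $\|\nabla\tilde g_{\mu_k}(Ay^k)\|\le3K$.

Let $U$ be the union of the open balls of radius $\eta$ about the points $Ay^k$ and $p^k$, $k\le N$. On $U$, the last sum has gradient of norm at most $\eta/2$. All subgradients of $\tilde g$ on $U$ therefore have norm at most $CK$. At $Ay^k$ and $p^k$ we have $|r|\le2K$ and $\dist((u,r'),\Omega_c)\le2$, so $|\tilde g-\eta V_k|\le CK^2$ there. It follows that $|\tilde g|\le\Gamma:=C(K^2+B)$ on $U$.

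On the ball about $Ay^k$, every subgradient of $\tilde g$ has $t$-component $-\eta$. This gives $\Res(x^k,y^k)\ge\eta$.

\emph{Step 5: truncation.} For $w\in U$ and $v\in\partial\tilde g(w)$, put
\[
m_{w,v}(z)=\tilde g(w)+\langle v,z-w\rangle-\tfrac14\|z-w\|^2,\qquad g=\max\Big\{-\Gamma,\ \sup_{w,v}m_{w,v}\Big\}.
\]
The function $g$ is $\frac12$-weakly convex. Since $m_{w,v}\le\tilde g$, it equals $\tilde g$ on $U$. The proximal points, the trajectory and the bound on $\Res$ are therefore unchanged. Finally,
\[
m_{w,v}+\|\nabla m_{w,v}\|^2=\tilde g(w)+\|v\|^2\le\Gamma+CK^2 .
\]
Thus $-\Gamma\le g\le\Gamma+CK^2$. Each function $\max\{-\Gamma,m_{w,v}\}$ is Lipschitz with constant $(2\Gamma+CK^2)^{1/2}$, and hence so is $g$.
\end{proof}

\begin{theorem}\label{t:lower}
For every $q\in(0,\theta)$ there is $c_q>0$ with the following property. Let $0<\eps\le c_q$, and take any schedule for $\rho=1$. There is an instance of \eqref{P} with $f=H=0$, $y^1=0$, a nonsurjective isometry $A$, and a $1$-weakly convex, $1$-Lipschitz function $g$ with $\sup g-\inf g\le1$, such that
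\[
\Res(x^k,y^k)>\eps\qquad\text{for all }k\le c_q\,\eps^{-2-q}.
\]
If $\tau_k\le M\mu_k$ for all $k$, where $M\ge1$, there is such an instance with $\Res(x^k,y^k)>\eps$ for all $k\le c_q\,\eps^{-3}/M$. The dimension of the instance depends on $\eps$ and on the schedule.
\end{theorem}
\begin{proof}
Replace the function $g$ of Lemma~\ref{l:example} by $\alpha^2g(\cdot/\alpha)$, with $\alpha=2\eps/\eta$. The modulus of weak convexity is unchanged. For the same schedule, the iterates $y^k$, the residuals and $L_g$ are multiplied by $\alpha$. Hence $\Res(x^k,y^k)\ge2\eps$ for $k\le N$.

Take $N=\lfloor K^{2+q}\rfloor$ for the first statement and $N=\lfloor K^3/M\rfloor$ for the second. In both cases $B\le K^2$. So $L_g^2$ and $\sup g-\inf g$ are at most $2C\alpha^2K^2$. Choose $K=1/(\alpha\sqrt{2C})$, which is at least $1$ for small $\eps$.
\end{proof}

A constant smoothing level gives the corresponding result for gradient descent.

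\begin{theorem}\label{t:gd}
Consider $u_{k+1}=u_k-\tau_k\nabla F(u_k)$ on functions $F\in\mathcal F(\ell,L)$, in any dimension, with $F(u_1)-\inf F\le\Delta$, where $\Delta>0$. Put $\kappa=L/\ell$.
\begin{enumerate}[(i)]
\item A periodic sequence of positive steps, depending only on $\ell$ and $L$, gives an iterate with $\|\nabla F(u_k)\|\le\eps$ within $2\kappa^\theta\lceil8000\,\ell\Delta/\eps^2\rceil$ steps.
\item For every $q\in(0,\theta)$ there is $c_q>0$ such that the following holds when $\kappa\ge1/c_q$ and $\eps^2\le c_q\ell\Delta/\kappa^2$. For every predetermined sequence $\tau_k\ge0$, some such $F$ has $\|\nabla F(u_k)\|>\eps$ for all $k\le c_q\kappa^q\ell\Delta/\eps^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $J\ge1$ be minimal with $s^J\ge\kappa$, so that $2^J\le2\kappa^\theta$. Repeat the steps $\pi_i/(4000\,\ell s^J)$, $1\le i<2^J$. By Lemma~\ref{l:descent}, each period that ends with gradient norm above $\eps$ decreases $F$ by more than $\eps^2/(8000\,\ell)$.

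(ii) After dividing $F$ by $\ell$, we may assume $\ell=1$. Apply Lemma~\ref{l:example} with $\mu_k\equiv\mu=1/\kappa$ and $K=\eta\kappa/6$. By Lemma~\ref{l:env}, $F=g_\mu\circ A$ belongs to $\mathcal F(1,\kappa)$. Taking $z=\prox_{\mu g}(Ay^k)$ in Definition~\ref{d:stat} gives
\[
\|\nabla F(y^k)\|\ge\eta-3K\mu=\eta/2 .
\]
Rescale as in the previous proof, with $\alpha=4\eps/\eta$. The gradient norms become at least $2\eps$. The initial gap becomes at most $C\eps^2(\kappa^2+N\kappa^{-q})$. This is at most $\Delta$ for $N=\lfloor c_q\kappa^q\Delta/\eps^2\rfloor$ and small $c_q$.
\end{proof}

\section{Conclusion}

For general linear operators and the test of Definition~\ref{d:stat}, the optimal exponent of VsaPG over all predetermined schedules with nonnegative steps is $2+\log_{1+\sqrt2}2$. With a bounded ratio of step size to smoothing level, the exponent cannot be lower than $3$. Our lower bound leaves open a subpolynomial factor. It does not cover adaptive, random or negative steps. It also does not determine the best exponent for surjective operators with a fixed smallest singular value, for which Theorem~\ref{t:upper} gives only the upper bound.

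\begin{thebibliography}{99}\small
\bibitem{AP} J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization, \emph{Math. Program.} 213 (2025).
\bibitem{AP2} J. M. Altschuler and P. A. Parrilo, Stepsize hedging: an alternative mechanism for accelerating gradient descent, arXiv:2605.31386.
\bibitem{BW} A. B\"ohm and S. J. Wright, Variable smoothing for weakly convex composite functions, \emph{J. Optim. Theory Appl.} 188 (2021); arXiv:2003.07612.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Accelerated methods for nonconvex optimization, \emph{SIAM J. Optim.} 28 (2018).
\bibitem{GSW} B. Grimmer, K. Shu and A. L. Wang, Composing optimized stepsize schedules for gradient descent, arXiv:2410.16249.
\bibitem{JCY} M. Jung, H. Cho and C. Yun, Stronger lower bounds for (non-)anytime acceleration of gradient descent, preprint, 2026.
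\bibitem{LX} Y. Liu and F. Xia, Proximal variable smoothing method for three-composite nonconvex nonsmooth minimization with a linear operator, \emph{Numer. Algorithms} 96 (2024).
\bibitem{LZ} X.-J. Long, K. Zeng, G.-X. Li, M. N. Dao and Z.-Y. Peng, Variable smoothing alternating proximal gradient algorithm for coupled composite optimization, arXiv:2510.27156.
\bibitem{LPV} S. L\'opez-Rivera, P. P\'erez-Aros and E. Vilches, A projected variable smoothing for weakly convex optimization and supremum functions, arXiv:2502.00525.
\bibitem{MC} J. Ma and Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, preprint, 2026.
\bibitem{PZL} S. Pan, T. Zheng and J. Li, Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization, arXiv:2609.14235.
\bibitem{RGP} T. Rotaru, F. Glineur and P. Patrinos, Tight convergence rates of the gradient method on smooth hypoconvex functions, arXiv:2203.00775.
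\bibitem{YL} Y. Ye and K. Liu, Silver rate is (almost) optimal for gradient descent, preprint, 2026.
\bibitem{ZJ} Z. Zhang and R. Jiang, Accelerated gradient descent by concatenation of stepsize schedules, arXiv:2410.12395.
\end{thebibliography}

\end{document}
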